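\documentclass{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}{{\underline r}}
\newcommand{\ls}{{\underline s}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Best Constants in Exponential Tauberian Theorems\\ for Brownian Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  For a positive random variable, the lower limits in De~Bruijn's Tauberian theorem determine each other only up to a factor $\e^{H(\alpha)}$. Here $H$ is the entropy function and $\alpha\in(0,1)$ is the growth exponent of the log-Laplace transform. Voss proved this with a view to integrals along Brownian paths, and showed by a discrete example that the factor is sharp. We find the best factor for the integrals $\int_0^1V(B_t)\,dt$, where $B$ is a one-dimensional Brownian motion and $V\geq0$ is continuous and bounded away from zero near infinity. For $\alpha>1/2$ it is~$1$. For $\alpha=1/2$ it drops from $2$ to $(5+4\sqrt2)/7$, and a double-well potential attains this value. For $\alpha<1/2$ we construct a potential which shows that no improvement is possible.
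\end{abstract}

\section{Introduction}

Let $X\geq0$ be a random variable, and let $\alpha\in(0,1)$ and $\beta>0$ satisfy $1/\alpha=1/\beta+1$. De~Bruijn's theorem \citep[theorem~4.12.9]{BGT} says that if one of the lower limits
\[
  \lr=\liminf_{\lambda\to\infty}\lambda^{-\alpha}\log E(\e^{-\lambda X}),
  \qquad
  \ls=\liminf_{\eps\downarrow0}\eps^\beta\log P(X\leq\eps)
\]
is a limit, then so is the other, and $|\alpha\lr|^{1/\alpha}=|\beta\ls|^{1/\beta}$. Without convergence the identity can fail. The following substitute is theorem~3\,b) of \citet{Voss09}, with $A=\Omega$.

\begin{theorem}[Voss]\label{voss}
  Let $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Every $X\geq0$ satisfies
  \[
    |\alpha\lr|^{1/\alpha}\leq|\beta\ls|^{1/\beta}\leq|\e^{H(\alpha)}\alpha\lr|^{1/\alpha},
  \]
  and neither constant can be improved.
\end{theorem}

The upper bound is equivalent to $|\ls|^{1-\alpha}\leq|\lr|$. Its sharpness comes from distributions concentrated on a geometric sequence. The applications in \citet{Voss08,Voss09}, on the other hand, have $\alpha=1/2$ and concern integrals like
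\begin{equation}\label{X}
  X=\int_0^1V(B_t)\,dt,
\end{equation}
where $B$ is a one-dimensional Brownian motion, here started at~$0$. We determine how far theorem~\ref{voss} can be improved for such integrals. Call $V\colon\R\to[0,\infty)$ \emph{confining} if it is continuous and $\liminf_{|x|\to\infty}V(x)>0$. Let
\[
  \kappa=\frac{5+4\sqrt2}{7}=1.5224\ldots
\]
be the positive root of $7\kappa^2-10\kappa-1=0$.

\begin{theorem}\label{main}
  Define
  \[
    K(\alpha)=\begin{cases}
      \e^{H(\alpha)}&\text{if $0<\alpha<1/2$,}\\
      \kappa&\text{if $\alpha=1/2$,}\\
      1&\text{if $1/2<\alpha<1$.}
    \end{cases}
  \]
  \begin{itemize}
  \item[a)] For every confining $V$, the integral~\eqref{X} satisfies
    \[
      |\alpha\lr|^{1/\alpha}\leq|\beta\ls|^{1/\beta}\leq|K(\alpha)\,\alpha\lr|^{1/\alpha}.
    \]
  \item[b)] For every $\alpha\in(0,1)$ there is a confining $V$ with $0<|\lr|<\infty$ for which the upper bound is an equality. For $\alpha=1/2$ one can take $V\in C^1(\R)$ with exactly two zeros.
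  \end{itemize}
\end{theorem}

In the case $\alpha=1/2$, the general bounds $\lr^2/4\leq|\ls|\leq4\cdot\lr^2/4$ thus become
\[
  \frac{\lr^2}{4}\leq|\ls|\leq\frac{57+40\sqrt2}{49}\cdot\frac{\lr^2}{4},
\]
and the constant $2.3177\ldots$ cannot be lowered.

The three cases arise as follows. The Laplace transform only sees the convex hull of $\eps\mapsto-\log P(X\leq\eps)$. A path can realise a convex combination by dividing its time between two wells of~$V$, but it has to travel from one to the other, at an exponential cost of order at most~$\sqrt\lambda$. For $\alpha>1/2$ this cost is negligible. For $\alpha=1/2$ it matters, but it is limited by a triangle inequality, and this produces~$\kappa$. For $\alpha<1/2$ we use combs of thin barriers to make the cost of travel almost independent of $\lambda$ over long ranges. A comb then has the same effect as a gap in the support of a discrete distribution.

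Limits of oscillation in exponential Tauberian theorems for general distributions were studied earlier by \citet{Ka78}, \citet{Ko99} and \citet{KK02}. That sums of many independent copies behave better is familiar from Cram\'er's theorem and from the lower tail estimates of \citet{JP87}, and our proof for $\alpha>1/2$ rests on this principle. The splitting of a Feynman--Kac expectation into a cost of travel and a principal eigenvalue is also a known idea. It underlies the pinning effect in \citet{Sz98} and corresponds to the two parts of the rate function in \citet{Voss08}. The cost of travel is the Agmon distance of semiclassical analysis \citep[see][]{Si84}. To our knowledge, the best constants for the class~\eqref{X} have not been determined before, and no integral of this form with $|\beta\ls|^{1/\beta}>|\alpha\lr|^{1/\alpha}$ was known.

Section~2 collects estimates for Brownian paths. Section~3 proves part~a) of theorem~\ref{main}, and section~4 gives the examples for part~b).

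\section{The Cost of Travelling and of Staying}

Throughout, $V$ is confining and $P_x$ is the law of $B$ started at~$x$. We write $T_y$ for the hitting time of~$y$ and put
\begin{gather*}
  A_t=\int_0^tV(B_s)\,ds,\qquad L(\lambda)=-\log E(\e^{-\lambda X}),\\
  \Gamma_\lambda(x,y)=-\log E_x\bigl(\e^{-\lambda A_{T_y}}\bigr),\qquad
  \rho(x,y)=\Bigl|\int_x^y\sqrt{V/2}\,\Bigr|.
\end{gather*}
By the standard theory of linear diffusions \citep[section~4.6]{IM65} there is, for each $\lambda>0$, a positive non-decreasing solution $\psi$ of $\psi''=2\lambda V\psi$ with $E_x(\e^{-\lambda A_{T_y}})=\psi(x)/\psi(y)$ for $x\leq y$. With $q=\psi'/\psi\geq0$ we have $\Gamma_\lambda(x,y)=\int_x^yq$. Passages to the left are treated by reflection.

\begin{lemma}\label{travel}
  a) For all $x\in\R$ and $h>0$ we have $q(x)\leq1/h+2\lambda\int_{x-h}^xV$.

  b) Locally uniformly in $x,y\in\R$ and $w>0$,
  \[
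    \lim_{\lambda\to\infty}\frac{\Gamma_\lambda(x,y)}{\sqrt\lambda}=2\rho(x,y),
    \qquad
    \lim_{\eps\downarrow0}\eps\log P_x(A_{T_y}\leq w\eps)=-\frac{\rho(x,y)^2}{w}.
  \]
\end{lemma}

\begin{proof}
a) Monotonicity gives $\psi'(x)\leq\psi'(x-h)+2\lambda\psi(x)\int_{x-h}^xV$, and convexity gives $h\psi'(x-h)\leq\psi(x)$.

b) Let $\gamma_-$ and $\gamma_+$ be the minimum and maximum of $\sqrt{2\lambda V}$ on $[x-h,x]$. Comparing the equation $q'=2\lambda V-q^2$ with the constant coefficient equations, we find
\[
  \gamma_--1/h\leq\gamma_-\tanh(\gamma_-h)\leq q(x)\leq\gamma_+\coth(\gamma_+h)\leq\gamma_++1/h,
\]
where the fourth term is read as $1/h$ if $\gamma_+=0$. Thus $q/\sqrt\lambda\to\sqrt{2V}$ locally uniformly, which proves the first limit. The second follows pointwise from De~Bruijn's theorem, or from theorem~\ref{voss} if $\rho(x,y)=0$. The probability is monotone in the interval between $x$ and $y$ and in~$w$, and the limit is continuous. The convergence is therefore locally uniform.
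\end{proof}

Let $I$ be an interval with midpoint~$z$. A path started at $z$ stays in $I$ for one unit of time with probability at least $\exp(-\pi^2/(2|I|^2))$, as one sees from the first Dirichlet eigenfunction. Since $X\leq A_{T_z+1}$, we get
\begin{equation}\label{stay}
  L(\lambda)\leq\Gamma_\lambda(0,z)+\frac{\pi^2}{2|I|^2}+\lambda\sup_IV.
\end{equation}

For a bounded open interval $U$, let $\tau_U$ be the exit time and let $\Lambda_U=\Lambda_U(\lambda)$ be the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dx^2}+\lambda V$ on~$U$. Given an integer $m\geq1$, we call the path up to the time $\sigma=\inf\{t\geq1/m: B_t=B_0\}$ a \emph{loop}, and we put $Y=A_\sigma$.

\begin{lemma}\label{loops}
  Fix $U$ and $m$. As $\lambda\to\infty$,
  \begin{align}
    \sup_{x\in U}E_x\bigl(\e^{-\lambda A_{1/m}};\,\tau_U>1/m\bigr)&\leq\exp\bigl(-\Lambda_U/m+o(\sqrt\lambda)\bigr),\label{block}\\
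    \sup_{z\in U}E_z(\e^{-\lambda Y})&\geq\exp\bigl(-\Lambda_U/m-o(\sqrt\lambda)\bigr).\label{loop}
  \end{align}
\end{lemma}

\begin{proof}
By the Feynman--Kac formula, $Q_tf(x)=E_x(\e^{-\lambda A_t}f(B_t);\tau_U>t)$ defines a self-adjoint semigroup on $L^2(U)$ with $\|Q_t\|=\e^{-t\Lambda_U}$. Domination by the heat kernel gives $\|Q_{1/\lambda}f\|_\infty\leq\lambda^{1/4}\|f\|_2$. Since $\Lambda_U=O(\lambda)$, writing $Q_{1/m}1=Q_{1/\lambda}Q_{1/m-1/\lambda}1$ proves~\eqref{block}.

Let $\phi\geq0$ be the ground state, with $\|\phi\|_2=1$. The same bound gives $\|\phi\|_\infty=O(\lambda^{1/4})$, and $\int\phi\geq1/\|\phi\|_\infty$. Divide $U$ into $\lceil\lambda\rceil$ equal intervals. One of them, say~$J$, has $\int_J\phi\geq\lambda^{-O(1)}$. By the spectral theorem $\langle1_J,Q_{1/m}1_J\rangle\geq\e^{-\Lambda_U/m}(\int_J\phi)^2$, so some $z\in J$ satisfies $Q_{1/m}1_J(z)\geq\lambda^{-O(1)}\e^{-\Lambda_U/m}$. Lemma~\ref{travel} gives $\sup_{y\in J}\Gamma_\lambda(y,z)=o(\sqrt\lambda)$, and the Markov property at time $1/m$ proves~\eqref{loop}.
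\end{proof}

The next lemma shows that the two kinds of cost add up.

\begin{lemma}\label{add}
  Fix $U$, points $y_0=0,y_1,\ldots,y_n\in U$ with $n\geq0$, and $M>0$. Let $D=\sum_{i=1}^n\rho(y_{i-1},y_i)$. Let $F$ be the event that during $[0,1]$ the path stays in $U$ and visits $y_1,\ldots,y_n$ in this order. Then
  \[
    -\log E(\e^{-\lambda X};F)\geq2D\sqrt\lambda+\min(\Lambda_U,M\sqrt\lambda)-o(\sqrt\lambda).
  \]
\end{lemma}

\begin{proof}
Let $\delta>0$. On each leg of the route choose finitely many disjoint closed intervals on which $V>0$, in such a way that their total $\rho$-length is at least $D-\delta$. Call them $J_1,\ldots,J_k$, ordered and directed along the route, and choose $v>0$ with $V\geq v$ on all of them. On $F$ the path crosses $J_1,\ldots,J_k$ successively. We take each crossing to begin at the last visit to its initial point, so that the path stays in $J_i$ while crossing it.

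Divide $[0,1]$ into $m$ equal blocks. If $X<v/m$, each crossing lasts less than $1/m$, so the crossings are covered by at most $2k$ blocks. Mark these blocks and merge adjacent marked blocks into runs. Each crossing lies in a single run. The number of ways to mark blocks and to assign crossings to runs does not depend on~$\lambda$.

Fix one such choice and apply the Markov property at the ends of the runs and of the unmarked blocks. An unmarked block contributes at most the right-hand side of~\eqref{block}. By the strong Markov property, a run contributes at most the product of $\e^{-\Gamma_\lambda(a,b)}$ over the crossings $a\to b$ assigned to it, whatever its starting point. Using lemma~\ref{travel} we obtain, for $m>2k$,
\[
  E(\e^{-\lambda X};F)\leq\e^{-\lambda v/m}
  +\exp\Bigl(-2(D-\delta)\sqrt\lambda-\bigl(1-\tfrac{2k}m\bigr)\min(\Lambda_U,M\sqrt\lambda)+o(\sqrt\lambda)\Bigr).
\]
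The claim follows by letting $\lambda\to\infty$, then $m\to\infty$, and finally $\delta\downarrow0$.
\end{proof}

\section{Bounds for the Lower Limits}

In this section we prove part~a) of theorem~\ref{main}. By theorem~\ref{voss}, only the upper bound for $\alpha\geq1/2$ needs proof, and we can assume $|\lr|<\infty$.

We first pass from Laplace transforms to probabilities. Let $\ell=-\log E_z(\e^{-\lambda Y})$. Splitting the integral $\e^{-\ell}=\int_0^\infty\e^{-v}P_z(\lambda Y\leq v)\,dv$ at $v=\ell+1$ shows that there is a $y\geq0$ with
\begin{equation}\label{pigeon}
  \lambda y-\log P_z(Y\leq y)\leq\ell+\log(2\ell+2).
\end{equation}
Given $m$ and $\eps$, we call a pair $(u,c)\in[0,\infty)^2$ \emph{attainable at $z$} if
\[
  P_z(Y\leq u\eps/m)\geq\exp(-c\,\eps^{-\beta}/m).
\]
For fixed $z$ these pairs form a closed set. We will make $X$ small by joining $m$ loops and at most two passages. Together they last at least one unit of time, so the sum of their integrals is an upper bound for~$X$. Their probabilities multiply by the strong Markov property.

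\begin{proof}[Proof of theorem~\ref{main}\,a) for $\alpha>1/2$]
Let $R>|\lr|$ and take $m\geq2$ so large that $|\lr|m/(m-1)<R$. Choose a compact interval $C\ni0$ and $v>0$ with $V\geq v$ outside~$C$. Let $\tau_0=0$, let $\tau_{j+1}$ be the first time $t\geq\tau_j+1/m$ with $B_t\in C$, and put $G=\sup_{x\in C}E_x(\e^{-\lambda A_{\tau_1}})$. If $\tau_{m-1}>1$, the path spends time at least $1/m$ outside $C$ during $[0,1]$. Thus
\[
  E(\e^{-\lambda X})\leq G^{m-1}+\e^{-\lambda v/m}.
\]
A path which goes from $0$ to $x\in C$, continues from there for the time $\tau_1$ of the shifted path, and then returns to $0$ has completed a loop. Lemma~\ref{travel} therefore gives $E_0(\e^{-\lambda Y})\geq\e^{-O(\sqrt\lambda)}G$. Since $1/2<\alpha<1$, we conclude
\[
  -\log E_0(\e^{-\lambda Y})\leq\frac{|\lr|+o(1)}{m-1}\,\lambda^\alpha.
\]

Let $M=\max_{\nu>0}(R\nu^\alpha-\nu)$, so that $(\beta M)^{1/\beta}=(\alpha R)^{1/\alpha}$. Choose $0<a<b$ with $Ra^\alpha\leq M$ and $Rb^{\alpha-1}\leq1$. Apply~\eqref{pigeon} with $\lambda=\nu\eps^{-\beta-1}$. For all small $\eps$ and every $\nu\in[a,b]$ we get a pair, attainable at~$0$, with
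\[
  c+\nu u\leq R\nu^\alpha.
\]
Let $N_1$ and $N_2$ be the sets of $\nu\in[a,b]$ for which such a pair exists with $u\geq1$ and with $u\leq1$, respectively. These sets are closed, they cover $[a,b]$, and $b\in N_2$.

If $a\in N_2$, the corresponding pair has $c\leq M$, and $m$ loops give $P(X\leq\eps)\geq\exp(-M\eps^{-\beta})$. Otherwise both sets are non-empty, so they have a common point~$\nu$, with pairs satisfying $u_1\geq1\geq u_2$. Choose $\theta\in[0,1]$ with $\theta u_1+(1-\theta)u_2=1$. Then $\theta c_1+(1-\theta)c_2\leq R\nu^\alpha-\nu\leq M$. Using the first pair for $\lfloor\theta m\rfloor$ loops and the second for the others, we find
\[
  -\eps^\beta\log P(X\leq\eps)\leq M+Rb^\alpha/m.
\]
This bound holds in both cases. Now let $\eps\downarrow0$, $m\to\infty$ and $R\downarrow|\lr|$.
\end{proof}

For $\alpha=1/2$ the two kinds of loop may be based at different points, at $\rho$-distances $d_1$ and $d_2$ from the origin. The path can use either point alone, or it can visit both along a route of length at most $d_1+d_2+\min(d_1,d_2)$. The following lemma shows that one of these three choices is always good enough. For $\theta\in[0,1]$, a bar denotes the weighted mean, for example $\bar u=\theta u_1+(1-\theta)u_2$.

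\begin{lemma}\label{three}
  Let $\mu,\eta>0$ and $p\in\R$. Let $(d_i,u_i,c_i)\in[0,\infty)^3$, $i=1,2$, satisfy
  \begin{equation}\label{line}
    c_i+2d_i\mu+u_i\mu^2\leq2\mu
  \end{equation}
  and $u_1+d_1/\mu\geq1\geq u_2+d_2/\mu$. Put $D=d_1+d_2+\min(d_1,d_2)$. Assume that for $i=1,2$, all $w>0$ and all $\theta\in[0,1]$,
  \begin{align}
    p&\leq c_i+d_i^2/w&&\text{if $u_i+w<1+\eta$,}\label{one}\\
    p&\leq\bar c+D^2/w&&\text{if $\bar u+w<1+\eta$.}\label{two}
  \end{align}
  Then $p\leq\kappa^2$.
\end{lemma}

\begin{proof}
Suppose that $p>\kappa^2$. Put $y_i=\mu(1-u_i)$. Then $y_1\leq d_1$, $d_2\leq y_2\leq\mu$ and
\begin{equation}\label{cy}
  0\leq c_i\leq\mu(2-\mu+y_i-2d_i).
\end{equation}
Define $\nu=\kappa^2/\mu$ and $g=\mu+\nu-2$. We have $g\geq2\kappa-2>0$ and $\kappa^2=\mu(2-\mu+g)$. We claim that
\begin{equation}\label{far}
  (y_i-d_i)^2>gy_i\qquad\text{for $i=1,2$.}
\end{equation}
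For $y_i>0$ this follows from \eqref{cy} and \eqref{one} with $w=y_i/\mu$. For $y_i\leq0$ it is trivial unless $y_i=d_i=0$, and in that case \eqref{one} would give $p\leq\mu(2-\mu)\leq1$.

For $i=2$, inequality~\eqref{far} says $d_2<y_2-\sqrt{gy_2}$. Hence $y_2>g$. Since $y-\sqrt{gy}$ increases for $y\geq g$, we get
\[
  d_2\leq\mu-\sqrt{g\mu}.
\]
For $i=1$ let $y=\max(y_1,0)$. From \eqref{far} and~\eqref{cy} we get $2y+2\sqrt{gy}\leq2d_1\leq\nu-g+y$. Thus $\sqrt y\leq\sqrt\nu-\sqrt g$, and substituting this into the upper bound gives
\[
  d_1\leq\nu-\sqrt{g\nu}.
\]
Adding the two estimates, we obtain
\[
  d_1+d_2\leq2+g-\sqrt{g(2+g+2\kappa)}\leq g/2.
\]
Indeed, the last inequality is equivalent to $\frac34g^2+2\kappa g\geq4$. The left-hand side increases in $g$, and at $g=2\kappa-2$ it equals $7\kappa^2-10\kappa+3=4$.

Consequently $y_1\leq d_1\leq D\leq3g/4<y_2$, and we can choose $\theta$ with $\bar y=D$. Apply~\eqref{two} with $w=D/\mu=1-\bar u$, or with $w=\eta/2$ if $D=0$. Since $\bar d\geq\min(d_1,d_2)$, this gives
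\[
  p\leq\mu(2-\mu+2D-2\bar d\,)\leq\mu\bigl(2-\mu+2(d_1+d_2)\bigr)\leq\mu(2-\mu+g)=\kappa^2,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}\,a) for $\alpha=1/2$]
Multiplying $V$ by $a>0$ multiplies $\lr$ by $\sqrt a$ and $\ls$ by~$a$. It is therefore enough to show that $|\lr|<2$ implies $|\ls|\leq\kappa^2$.

Choose $\delta>0$ with $|\lr|+2\delta<2$ and an integer $n\geq1/\delta$. Because $V$ is confining, the sets $U_j=\{x:\rho(0,x)<j\delta\}$, $1\leq j\leq n$, are bounded open intervals. By lemma~\ref{travel}, paths which leave $U_n$ by time~$1$ contribute at most $\exp(-(2-o(1))\sqrt\lambda)$ to $E(\e^{-\lambda X})$, which is negligible. Classify the other paths by the least $j$ with $\tau_{U_j}>1$. For $j\geq2$ such a path visits an endpoint of $U_{j-1}$. Lemma~\ref{add} shows that for each large $\lambda$ there is a $j\leq n$ with
\[
  2(j-1)\delta\sqrt\lambda+\min(\Lambda_{U_j},2\sqrt\lambda)\leq\bigl(|\lr|+o(1)\bigr)\sqrt\lambda.
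\]
As $|\lr|<2$, the minimum equals $\Lambda_{U_j}$. Fix $\eta\in(0,1)$ and $m\geq4/\eta$. By \eqref{loop} and~\eqref{pigeon}, for every large $\lambda$ there are $z\in U_j$ and $y\geq0$ with
\begin{equation}\label{state}
  2\rho(0,z)\sqrt\lambda+m\bigl(\lambda y-\log P_z(Y\leq y)\bigr)\leq2\sqrt\lambda.
\end{equation}

Consider the triples $(d,u,c)\in[0,1]\times[0,2]\times[0,4]$ for which $(u,c)$ is attainable at some $z$ with $\rho(0,z)=d$, and let $\mathcal S_\eps$ be the closure of this set. Taking $\lambda=\mu^2/\eps^2$ in~\eqref{state}, we see that for all small $\eps$ and every $\mu\in[1,2]$ some triple in $\mathcal S_\eps$ satisfies~\eqref{line}.

Next we show that, for small $\eps$, any two triples in $\mathcal S_\eps$ satisfy \eqref{one} and~\eqref{two} with
\[
  p=-\eps\log P\bigl(X\leq(1+4\eta)\eps\bigr)-2\eta.
\]
The conditions on $w$ are strict inequalities, so by continuity we can assume that the triples come from points $z_1,z_2$. By symmetry we can assume $d_1\leq d_2$. Let the path go to $z_1$, make $\lfloor\theta m\rfloor$ loops with $Y\leq u_1\eps/m$, go to $z_2$, and make the remaining loops with $Y\leq u_2\eps/m$. The two passages have $\rho$-lengths at most $D_1=d_1$ and $D_2=d_1+d_2$, where $D_1+D_2=D$. Require the integral of $V$ along passage $i$ to be at most $w_i\eps$, with $w_i=\eta+wD_i/D$, or $w_i=\eta$ if $D=0$. On this event
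\[
  X\leq(\bar u+2/m+w+2\eta)\eps\leq(1+4\eta)\eps.
\]
We have $\sum_iD_i^2/w_i\leq D^2/w$. By lemma~\ref{travel} the event has probability at least
\[
  \exp\bigl(-(\bar c+4/m+D^2/w+o(1))/\eps\bigr).
\]
The error term is uniform, because the $z_i$ lie in a fixed compact set and $w_i\in[\eta,3]$. This proves~\eqref{two}. One passage followed by $m$ loops gives~\eqref{one} in the same way.

Finally, let $N_1$ and $N_2$ be the sets of $\mu\in[1,2]$ for which some triple in $\mathcal S_\eps$ satisfies~\eqref{line} with $u+d/\mu\geq1$ and with $u+d/\mu\leq1$, respectively. They are closed, they cover $[1,2]$, and \eqref{line} shows $2\in N_2$. If $1\in N_2$, we use \eqref{one} with $w=d+\eta/2$ to get $p\leq c+d\leq2<\kappa^2$. Otherwise $N_1$ and $N_2$ have a common point, and lemma~\ref{three} gives $p\leq\kappa^2$. Thus $|\ls|\leq(1+4\eta)(\kappa^2+2\eta)$, and we let $\eta\downarrow0$.
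\end{proof}

\section{Extremal Potentials}

In this section we prove part~b) of theorem~\ref{main}. For $\alpha>1/2$ any confining $V$ with $0<|\lr|<\infty$ will do. Take $V(x)=|x|^{2/\alpha-2}$. Then \eqref{stay} with $z=0$ and $|I|=\lambda^{-\alpha/2}$ gives $|\lr|<\infty$. By scaling, $\lambda X$ has the law of $A_{\lambda^\alpha}$, so $\sup_xE_x(\e^{-A_1})<1$ and the Markov property give $|\lr|>0$. The other two cases are covered by the following examples.

\medskip
\textbf{Example 1} ($\alpha=1/2$). We construct a double well with $|\lr|=2$ and $|\ls|=\kappa^2$. Let
\[
  d=(\kappa-1)/2,\qquad\omega=2-2d=3-\kappa.
\]
The equation for $\kappa$ can be written as
\begin{equation}\label{id}
  \omega+d^2/\kappa=\kappa.
\end{equation}
Put $z_k=(-1)^k$ and $u_k=\omega/(k+1)!$. Define $h_k>0$ by $\pi^2/(8h_k^2)=\omega\,k!$, and let $h_k'=(1+1/k)h_k$. For all $k\geq k_0$, with $k_0$ large, set
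\[
  V(x)=u_k\qquad\text{if $h_{k+2}'\leq|x-z_k|\leq h_k$.}
\]
As $|x-z_k|$ goes from $h_k$ to $h_k'$, let $V$ increase smoothly from $u_k$ to $u_{k-2}$, with slope $O(ku_{k-2}/h_k)=O(k^2/\sqrt{k!})$. Put $V(\pm1)=0$. The slopes tend to zero, so $V$ is $C^1$ near $\pm1$. Extend $V$ to a $C^1$ function which is positive except at $\pm1$, equals $1$ for $|x|\geq2$, and has $\rho(0,1)=\rho(0,-1)=d$. This is possible for large~$k_0$.

For $k!\leq\sqrt\lambda\leq(k+1)!$ we apply \eqref{stay} to $I=[z_k-h_k,z_k+h_k]$ and find
\[
  \frac{L(\lambda)}{\sqrt\lambda}\leq2d+o(1)+\omega\Bigl(\frac{k!}{\sqrt\lambda}+\frac{\sqrt\lambda}{(k+1)!}\Bigr)
  \leq2d+\omega+o(1).
\]
Thus $|\lr|\leq2$.

To bound $|\ls|$ from below, let $k\to\infty$ through even numbers, and let $\lambda=(\theta\,k!)^2$ with $\theta>0$ fixed. Fix $a\in(0,1)$ and $N>2$ with $\rho(0,\pm N)\geq\kappa$. We claim that
\begin{equation}\label{eigen}
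  \liminf_{k}\frac{\Lambda_U(\lambda)}{k!}\geq
  \begin{cases}
    \omega&\text{for $U=(-a,N)$,}\\
    \omega\theta^2&\text{for $U=(-N,a)$,}\\
    \omega\min(1,\theta^2)&\text{for $U=(-N,N)$.}
  \end{cases}
\end{equation}
For large $k$, the function $W=\lambda V/k!$ satisfies
\begin{align*}
  W(x)&\geq k\omega\theta^2&&\text{if $x\geq-a$ and $|x-1|\geq h_k'$,}\\
  W(x)&\geq\omega\theta^2&&\text{if $x\leq a$ and $|x+1|\geq h_{k+1}'$.}
\end{align*}
Split the quadratic form of the operator into the parts over the windows $|x\mp1|<2h_k$ and the part over the rest of~$U$. On the rest, the bounds for $W$ suffice. On a window substitute $x=\pm1+h_k\xi$. The Rayleigh quotient, divided by $k!$, becomes
\[
  \int_{-2}^2\Bigl(\frac{4\omega}{\pi^2}f'(\xi)^2+W(\pm1+h_k\xi)f(\xi)^2\Bigr)d\xi,
  \qquad f\in H^1(-2,2),\quad\int_{-2}^2f^2=1.
\]
A sequence of such functions with bounded quotients has a subsequence which converges uniformly, and weakly in~$H^1$. In the window at $+1$ the limit $f$ vanishes for $|\xi|\geq1$. Hence $\int f'^2\geq\pi^2/4$, and the lower limit of the quotients is at least~$\omega$. In the window at $-1$ we have $W\geq\omega\theta^2$ outside a $\xi$-interval of length $2h_{k+1}'/h_k\to0$, so the lower limit is at least $\omega\theta^2$. This proves~\eqref{eigen}.

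Now let $\eps_k=\kappa/k!$. For every event $F$, the exponential Markov inequality gives
\begin{equation}\label{markov}
  -\frac1{k!}\log P(X\leq\eps_k,F)\geq-\frac1{k!}\log E(\e^{-\lambda X};F)-\kappa\theta^2.
\end{equation}
For large $k$, a path with $X\leq\eps_k$ must visit $a$ or $-a$ by time~$1$. For the paths which reach $\pm N$ we take $\theta=1$, and by lemma~\ref{travel} the lower limit in~\eqref{markov} is at least~$\kappa$. The remaining paths fall into three classes. To each we apply lemma~\ref{add}, with $M$ large, and~\eqref{eigen}, using a separate value of~$\theta$. With $d_a=\min(\rho(0,a),\rho(0,-a))$, the resulting lower bounds for the lower limit in~\eqref{markov} are as follows.
\[
\begin{array}{l|c|c|c}
  \text{the path visits}&\text{lower bound}&\theta&\text{limit as $a\uparrow1$}\\\hline
  \text{$a$ but not $-a$}&2d_a\theta+\omega-\kappa\theta^2&d/\kappa&\omega+d^2/\kappa\\
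  \text{$-a$ but not $a$}&2d_a\theta+\omega\theta^2-\kappa\theta^2&\kappa/d&2\kappa-(\kappa-\omega)\kappa^2/d^2\\
  \text{both, in either order}&6d_a\theta+\omega\min(1,\theta^2)-\kappa\theta^2&1&6d+\omega-\kappa
\end{array}
\]
By \eqref{id} and the definitions of $d$ and $\omega$, all three entries in the last column equal~$\kappa$. Summing over the classes and letting $a\uparrow1$, we get $\liminf_k-\eps_k\log P(X\leq\eps_k)\geq\kappa^2$. Together with part~a) this shows $\kappa^2\leq|\ls|\leq\kappa^2\lr^2/4\leq\kappa^2$, so equality holds throughout.

\medskip
\textbf{Example 2} ($\alpha<1/2$). We construct a confining $V$ with $|\lr|\leq1\leq|\ls|$. Since $|\ls|^{1-\alpha}\leq|\lr|$, both values are then equal to~$1$, and the upper bound of theorem~\ref{voss} is attained.

Choose $\gamma$ and then $p>0$ such that
\[
  \alpha\bigl(\tfrac12-\alpha\bigr)<\gamma<\min\bigl(\tfrac\alpha2,\tfrac12-\alpha\bigr),
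  \qquad
  \frac{1-2\alpha}{\gamma}<2+p<\frac2\alpha.
\]
Note that $(1-\alpha)/p>\alpha/2>\gamma$. Put $\delta=1/2-\alpha-\gamma>0$ and
\begin{gather*}
  \lambda_k=\e^{k^2},\qquad x_k=\lambda_k^{-\gamma},\qquad u_k=\lambda_{k+1}^{\alpha-1},\qquad b_k=k\lambda_k^{-\alpha/2},\\
  N_k=\Bigl\lceil\frac{\lambda_k^\alpha}{\log k}\Bigr\rceil,\qquad \ell_k=\frac{x_k}{N_k},\qquad
  w_k=\ell_k\lambda_k^{-\delta},\qquad a_k=\frac{k}{\lambda_k\ell_k}.
\end{gather*}
We will repeatedly use that $\lambda_{k+1}/\lambda_k$ grows faster than every power of $k$ and more slowly than every positive power of~$\lambda_k$.

For each $k\geq k_0$, with $k_0$ large, we place a comb and a well in $[x_k,4x_k]$ if $k$ is even, and their mirror images in $[-4x_k,-x_k]$ if $k$ is odd. These intervals are disjoint. For the comb, divide $[x_k,2x_k]$ into $N_k$ cells of length~$\ell_k$, and put a triangular tooth of width $w_k$ and area $a_k$ at the beginning of each cell. Let $W$ be the sum of all teeth of all combs. The heights $2a_k/w_k=\lambda_k^{-\delta+o(1)}$ tend to zero, so $W$ is continuous.

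The well is $I_k=[3x_k,3x_k+b_k]$. It lies inside $I_k'=[3x_k-b_k,3x_k+2b_k]\subset(2x_k,4x_k)$, and both intervals are reflected for odd~$k$. Since $u_k\leq x_k^p$, there is a continuous function $V_0$ which equals $|x|^p$ outside the intervals $I_k'$, equals $u_k$ on $I_k$, and satisfies $u_k\leq V_0\leq|x|^p$ on~$I_k'$. The potential $V=V_0+W$ is confining.

\emph{The Laplace transform.} Let $\lambda_k\leq\lambda\leq\lambda_{k+1}$ and $t=\lambda/\lambda_k$, with $k$ large. We take $k$ even, as the odd case is the mirror image. We have $\lambda_{k+1}\ell_k^2x_k^p=\lambda_k^{1-2\alpha-\gamma(2+p)+o(1)}\to0$. Lemma~\ref{travel}\,a) therefore gives
\begin{equation}\label{q}
  q(x)\leq\frac1h+\frac1{\ell_k}+2\lambda\int_{x-h}^xW
  \qquad\text{for $0\leq x\leq4x_k$ and $0<h\leq\ell_k$.}
\end{equation}
We integrate this over three regions, noting that $N_k=o(\lambda^\alpha)$.

On $[0,3x_{k+2}]$ take $h=kx_{k+2}\lambda^{-\alpha}$, which is less than $\ell_k$ and less than $x_{k+1}$. Only the combs $j\geq k+2$ enter. Their total area is
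\[
  \sum_{j\geq k+2}N_ja_j\leq\sum_{j\geq k+2}j\lambda_j^{2\alpha-1+\gamma}=O\bigl(k\lambda_{k+2}^{2\alpha-1}/x_{k+2}\bigr).
\]
The integral of $q$ over this region is thus at most
\[
  3\lambda^\alpha/k+N_k+O\bigl(k^2\lambda^\alpha(\lambda/\lambda_{k+2})^{1-2\alpha}\bigr)=o(\lambda^\alpha).
\]
On $[3x_{k+2},x_k]\cup[2x_k,4x_k]$ take $h=\ell_k/2$. No tooth enters, so $q\leq3/\ell_k$ and the integral is at most $12N_k$.

On the comb $[x_k,2x_k]$, the choice $h=\ell_k$ gives $q\leq2/\ell_k+2\lambda a_k\leq4kt/\ell_k$. Within a cell, at distance $s$ beyond the tooth, we also have $q\leq1/s+1/\ell_k$. We use the first bound on the tooth and for $s\leq\ell_k/(kt)$, and the second on the rest of the cell. The integral over one cell is then at most
\[
  4kt\lambda_k^{-\delta}+4+\log(kt)+1\leq\log(kt)+6.
\]
Since $\log t\leq t^\alpha/\alpha$, we have $N_k\log t=o(\lambda^\alpha)$. Altogether,
\[
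  \Gamma_\lambda(0,4x_k)\leq N_k\log k+o(\lambda^\alpha)=\lambda_k^\alpha+o(\lambda^\alpha).
\]
Now \eqref{stay} with $I=I_k$ gives
\[
  \frac{L(\lambda)}{\lambda^\alpha}\leq\Bigl(\frac{\lambda_k}{\lambda}\Bigr)^\alpha+\Bigl(\frac{\lambda}{\lambda_{k+1}}\Bigr)^{1-\alpha}+o(1).
\]
The sum of the first two terms is convex in $\log\lambda$ and equals $1+o(1)$ at both ends of $[\lambda_k,\lambda_{k+1}]$. Hence $|\lr|\leq1$.

\emph{The distribution near zero.} Fix $\eta\in(0,1)$. Let $k$ be large and even, and put $\eps_k=(1-\eta)u_{k-1}$. If $y$ is the left end of a cell of comb~$k$, then $\psi'(y+w_k)\geq2\lambda a_k\psi(y)$. By convexity, $\psi(y+\ell_k)\geq\lambda a_k\ell_k\psi(y)$. For $\lambda=\eta\lambda_k$ this gives
\[
  \Gamma_\lambda(0,2x_k)\geq N_k\log(\eta k)=\bigl(1+o(1)\bigr)\lambda_k^\alpha.
\]
As $\lambda\eps_k\leq\eta\lambda_k^\alpha$, the exponential Markov inequality shows
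\begin{equation}\label{cross}
  P(X\leq\eps_k,\,T_{2x_k}\leq1)\leq\exp\bigl(-(1-\eta-o(1))\lambda_k^\alpha\bigr).
\end{equation}

A path with $X\leq\eps_k$ and $T_{2x_k}>1$ must spend time at least $\eta$ in the set $Z=\{x<2x_k:V(x)<u_{k-1}\}$. This set is contained in the union of $\{|x|^p<u_{k-1}\}$ and the intervals $I_j'$ with $j>k$. Thus
\[
  |Z|\leq2\lambda_k^{-(1-\alpha)/p}+3\sum_{j>k}b_j=o(\lambda_k^{-\alpha/2}).
\]
Khas'minskii's lemma \citep[lemma~3.7]{CZ95} states that for $f\geq0$ the bound $\sup_xE_x\int_0^tf(B_s)\,ds\leq1/2$ implies $\sup_xE_x\exp(\int_0^tf(B_s)\,ds)\leq2$. Let $n=\lceil\lambda_k^\alpha\rceil$. The density of $B_s$ is at most $(2\pi s)^{-1/2}$, so the lemma applies with $t=1/n$ and $f=\sqrt n\,1_Z/(2|Z|)$. Using it on $n$ consecutive time intervals we get
\[
  P\Bigl(\int_0^11_Z(B_s)\,ds\geq\eta\Bigr)\leq2^n\exp\Bigl(-\frac{\eta\sqrt n}{2|Z|}\Bigr)\leq\exp(-\lambda_k^\alpha)
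\]
for large~$k$. Since $\eps_k^\beta=(1-\eta)^\beta\lambda_k^{-\alpha}$, this estimate and~\eqref{cross} give $|\ls|\geq(1-\eta)^{1+\beta}$. Letting $\eta\downarrow0$ shows $|\ls|\geq1$ and completes the proof of theorem~\ref{main}.

\end{document}
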